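# The Rényi Privacy Curve of Every Network of Independent Swaps, up to a Mechanism-Dependent Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the privacy amplification obtained when the reports of $n$ users of a locally differentially private (LDP) mechanism pass through a switching network: an arbitrary sequence of swaps decided by independent, possibly biased, coins. Such channels are products of very sparse matrices and satisfy no LDP guarantee. For every non-constant LDP mechanism on finite alphabets, we determine the Rényi privacy of the composed system at all orders $\alpha\ge1$. Up to factors that depend only on the mechanism, it equals $\sum_u q_u\min\{1,\alpha q_u\}$, where $q$ is the law of the final position of the user's report. In particular, one butterfly of depth $\log_2 n$ matches a uniform shuffle within a constant factor at every order. A second bound is uniform over all $\varepsilon$-LDP mechanisms on finite alphabets of any size. If $\max_u q_u\le 1/m$, it gives $(\varepsilon',\delta)$-privacy with $\varepsilon'=m^{-1/2+o(1)}$ for fixed $\varepsilon$ and $\delta=m^{-O(1)}$.

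## I. Introduction

Post-processing never weakens a *local differential privacy* (LDP) guarantee, and it sometimes strengthens it. Grosse, Saeidian, Oechtering and Skoglund [1] asked when this happens for a channel with no LDP guarantee of its own. They showed that sparse block-diagonal channels can amplify randomized response, and suggested that larger systems that process private reports might do the same. Unrestricted contraction coefficients cannot settle the question: for $\alpha>1$, the Rényi contraction coefficient of every discrete channel without an LDP guarantee equals one [2].

With many users, the standard amplifier is a uniform shuffle of their reports. Mix networks and gossip protocols apply many small random exchanges instead. One fair swap of two reports is a block-diagonal channel with uniform blocks of size at most two. A cascade of swaps can be very far from a uniform shuffle, and an observer who knows the other users' data can use the output to infer which swaps took place.

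We determine the amplification of every cascade of independent swaps. Let $q_u$ be the probability that the report of user $i$ ends at position $u$. For any fixed non-constant discrete LDP mechanism, the order-$\alpha$ Rényi privacy of that user satisfies
$$
\mathrm{RDP}_i^{(\alpha)}\asymp\sum_u q_u\min\{1,\alpha q_u\}. \tag{1}
$$
The constants do not depend on the network, the number of users, the user or the order. The left side is a worst case over all data sets of a divergence between laws of $n$ dependent reports. The right side concerns one report and can be computed in time linear in the size of the network.

### A. Contributions

- We state (1) in Section III and prove it in Sections IV–V and Appendix A. For a fixed mechanism, it yields $(\varepsilon',\delta)$-privacy with $\varepsilon'=O(\|q\|_2\sqrt{\log(1/\delta)})$, the rate of a uniform shuffle of $\|q\|_2^{-2}$ users. For randomized response, the constant in the upper bound does not depend on the alphabet size.
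- In Section IV, we prove an inequality that decouples the position of one report from an arbitrary nonnegative function of the output. This is the main tool.
- In Appendix B, we remove the dependence on the alphabets for all discrete $\varepsilon$-LDP mechanisms. This bound uses $\max_u q_u$ in place of $\|q\|_2^2$ and loses a subpolynomial factor.
- In Section VI, we apply the results to butterflies, gossip on graphs and compromised nodes. We also show that (1) can fail for dependent coins.

### B. Related Work

Amplification by uniform shuffling is developed in [3]–[6], with Rényi bounds in [7]. It extends to *differentially oblivious* shufflers [8], [9], but switching networks need not have that property (Example 13).

The closest works treat particular imperfect shufflers. Balle, Bell and Gascón [10] shuffle the rows and then the columns of a square array and obtain $\varepsilon'=O(e^{5\varepsilon/2}\log(1/\delta)/\sqrt n)$. Liew et al. [11] obtain bounds involving sums of squared position probabilities when reports perform *independent* random walks. In a switching network the routes are dependent, since each swap moves two reports. The reduction from $n$ particles to one is reminiscent of the theorem of Caputo, Liggett and Richthammer [12] on spectral gaps, which we do not use.

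Several ingredients are borrowed. Splitting off a data-independent part of each report is the blanket and clone idea of [5], [6]. Lemma 8 is a John–Nirenberg argument for exponential martingales (see [13]). Section V uses the Margulis–Russo formula [14] and a growth argument of the kind found in Borel's lemma.

## II. Preliminaries

All data and report alphabets are finite, logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean. The Rényi divergence is
$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha},
$$
with orders $1$ and $\infty$ defined by limits. It is nondecreasing in $\alpha$.

### A. Local Mechanisms

A mechanism $R$ from $\mathcal W$ to $\mathcal X$, with rows $R_w$, is *$\varepsilon$-LDP* if $R_w(x)\le e^\varepsilon R_{w'}(x)$ for all $w,w',x$. We discard unused outputs, so all entries are positive. The mechanism is *non-constant* if two of its rows differ.

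**Definition 1.** The *factorization constant* $\gamma(R)$ is the least $\gamma$ with the following property. For each $w_0$ there are Euclidean vectors $a_w,b_x$ such that
$$
\frac{R_w(x)}{R_{w_0}(x)}=\langle a_w,b_x\rangle,\qquad \|a_w\|\le\gamma,\quad\|b_x\|\le1 .
$$

This is the usual $\gamma_2$ norm, maximized over the likelihood-ratio matrices. All likelihood ratios lie in $[1/\gamma(R),\gamma(R)]$. Taking multiples of coordinate vectors on either side gives
$$
\gamma(R)\le e^\varepsilon\sqrt{\min\{|\mathcal W|,|\mathcal X|\}}.
$$
For $\varepsilon$-LDP randomized response on any number of symbols, $\gamma(R)=e^\varepsilon$. To see this, let $v_x=(1,\sqrt{e^\varepsilon-1}\,\mathbf e_x)$ and take $a_w=e^{\varepsilon/2}v_w$ and $b_x=e^{-\varepsilon/2}v_x/\langle v_{w_0},v_x\rangle$.

### B. Switching Networks

**Definition 2.** A *switching network* on $n$ wires is a fixed sequence of $T$ steps. Step $t$ specifies two wires and a number $p_t\in[0,1]$. It exchanges the contents of these wires if $\sigma_t=1$, where the coins $\sigma_t\sim\mathrm{Bernoulli}(p_t)$ are independent of each other and of the input.

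Uniform shuffles of subsets of wires are included. To shuffle $k$ wires, shuffle the first $k-1$, swap the last two with probability $1-1/k$, and shuffle the first $k-1$ again.

Given data $\mathbf w\in\mathcal W^n$, each user $j$ independently places a report $X_j\sim R_{w_j}$ on wire $j$. The observer knows the network but not the coins, and sees the output $Y\in\mathcal X^n$. We fix a user $i$ and define, following [15],
$$
\mathrm{RDP}_i^{(\alpha)}=\max_{\mathbf w,\mathbf w'}D_\alpha(P_{Y|\mathbf w'}\|P_{Y|\mathbf w}),
$$
where $\mathbf w$ and $\mathbf w'$ differ only in entry $i$. The user has *$(\varepsilon',\delta)$-privacy* if $P_{Y|\mathbf w'}(E)\le e^{\varepsilon'}P_{Y|\mathbf w}(E)+\delta$ for all such pairs and all events $E$.

Let $U$ be the final position of the report of user $i$, and put
$$
q_u=\mathbb P(U=u),\qquad\kappa=\sum_uq_u^2,\qquad\mathsf A_\alpha=\sum_uq_u\min\{1,\alpha q_u\},
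$$
with $\mathsf A_\infty=1$. The vector $q$ is obtained from $\mathbf e_i$ by one weighted averaging of two coordinates per step.

## III. The Rényi Privacy Curve of a Switching Network

A switching network preserves the histogram of its input, so its confusion graph is incomplete. An output whose coordinates are all equal can also attain the extreme likelihood ratios of $R$. The amplification bound of [1, Section VI] therefore does not distinguish a network from the identity channel. The actual behavior is as follows.

**Theorem 3.** Let $R$ be a non-constant $\varepsilon$-LDP mechanism on finite alphabets. There are constants $c>0$, depending only on $R$, and $C<\infty$, depending only on an upper bound for $\gamma(R)$, such that
$$
c\,\mathsf A_\alpha\le\mathrm{RDP}_i^{(\alpha)}\le C\,\varepsilon\,\mathsf A_{\varepsilon\alpha} \tag{2}
$$
for every switching network, every user $i$ and every $\alpha\in[1,\infty]$.

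The upper bound is proved in Section V and the lower bound in Appendix A. Since $\mathsf A_{\varepsilon\alpha}\le\max\{1,\varepsilon\}\mathsf A_\alpha$, the theorem implies (1). The lower bound uses a data set in which all other users hold the same value. Hence no arrangement of their data helps the observer by more than a constant factor.

**Corollary 4.** In the setting of Theorem 3, $\mathrm{RDP}_i^{(\alpha)}\le C\alpha\varepsilon^2\kappa$ for all $\alpha\ge1$. For $0<\delta\le1/2$, user $i$ has $(\varepsilon',\delta)$-privacy with
$$
\varepsilon'=C'\varepsilon\sqrt{\kappa\log(1/\delta)},
$$
where $C'$ depends only on an upper bound for $\gamma(R)$.

*Proof.* The first claim follows from $\mathsf A_{\varepsilon\alpha}\le\varepsilon\alpha\kappa$. A bound $D_\alpha\le\rho\alpha$ at all orders implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy [16, Proposition 1.3]. We may take the least valid $\varepsilon$. Then $\rho=C\varepsilon^2\kappa\le C\log^2\gamma(R)$, so $\rho$ is at most a constant times $\sqrt\rho$. ∎

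The next bound is uniform over mechanisms. Its proof is in Appendix B.

**Theorem 5.** For each $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for every $\varepsilon$-LDP mechanism on finite alphabets and every switching network. Suppose that $\max_uq_u\le1/m$ with $m\ge2$, and let $0<\delta\le1/2$. Then user $i$ has $(\varepsilon',\delta)$-privacy with
$$
\varepsilon'=m^{-1/2}\exp(C_\varepsilon\log^2\ell),\qquad\ell=3+\log(m/\delta).
$$

## IV. A Decoupling Inequality for the Route of a Report

In this section we bound how much the law of $U$ can change when the output is reweighted.

**Definition 6.** A *$G$-bounded system* is a switching network with independent input reports on a finite alphabet, such that $X_i$ has a fully supported law $\nu$ and every $X_j$ has a density $r_j$ with respect to $\nu$ with values in $[1/G,G]$.

Let $\mathbb P$ be the law of such a system, and let $\mathcal F_t$ be generated by $\sigma_1,\dots,\sigma_t$. For a nonzero function $\omega\ge0$ of the output, define
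$$
d\mathbb Q=\frac{\omega(Y)}{\mathbb E\,\omega(Y)}\,d\mathbb P,\qquad\psi_t=\mathbb E[\omega(Y)\mid\mathcal F_t].
$$
Every output is possible under every setting of the coins, so $\psi_t>0$.

Call step $t$ *active* if one of its two wires carries the report of user $i$. The owner $j$ of the other report is the *partner*. Both notions are determined by $\mathcal F_{t-1}$. Put $D_t=\psi_{t-1}/\psi_t-1$ at active steps and $D_t=0$ otherwise, and let $L=\prod_t(1+D_t)$.

**Lemma 7.** At an active step with partner $j$,
$$
1+D_t=\frac{\mathbb E_{\mathbb Q}[r_j(X_i)\mid\mathcal F_t]}{\mathbb E_{\mathbb Q}[r_j(X_i)\mid\mathcal F_{t-1}]}. \tag{3}
$$
Thus the $D_t$ are martingale differences under $\mathbb Q$, and $G^{-2}\le1+D_t\le G^2$. Moreover,
$$
q_u=\mathbb E_{\mathbb Q}\big[L\,\mathbf 1\{U=u\}\big]. \tag{4}
$$

*Proof.* Reweighting $\mathbb P$ by $r_j(X_i)$ gives $X_i$ the law of $X_j$. Exchanging these two reports then leaves the law of the wire contents unchanged. The later coins are independent, so
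$$
\mathbb E[\omega(Y)r_j(X_i)\mid\mathcal F_t]=\psi_t\,\mathbb E_{\mathbb Q}[r_j(X_i)\mid\mathcal F_t]
$$
does not depend on $\sigma_t$. It therefore equals the same expression at time $t-1$, which is (3).

Under $\mathbb Q$, the law of $\sigma_t$ given $\mathcal F_{t-1}$ is $\mathrm{Bernoulli}(p_t)$ multiplied by $\psi_t/\psi_{t-1}$. Under the probability measure $L\,d\mathbb Q$ it is further multiplied by $1+D_t$, so at active steps it is again $\mathrm{Bernoulli}(p_t)$. The position of report $i$ is then the same Markov chain as under $\mathbb P$, which proves (4). ∎

By (3), a coin on the route is biased only to the extent that it is informative about the single symbol $X_i$. The next lemma turns such control into a lower tail bound for $L$.

**Lemma 8.** Let $D_1,\dots,D_T$ be martingale differences under a measure $\mathbb Q$, with $1+D_t\ge G^{-2}$ and $G\ge1$. Suppose that
$$
V_t:=\mathbb E_{\mathbb Q}\Big[\sum_{t'>t}D_{t'}^2\,\Big|\,\mathcal F_t\Big]\le K\quad\text{for all }t,
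$$
where $K\ge1$ and $\mathcal F_0$ is trivial. Then, for every integer $k\ge1$,
$$
\mathbb Q\Big(\prod_t(1+D_t)\le e^{-16G^2Kk}\Big)\le2^{-k}V_0 .
$$

*Proof.* We have $-\log(1+D_t)\le-D_t/(1+D_t)\le-D_t+G^2D_t^2$. Put $z=8G^2K$. Divide time into consecutive epochs, ending each one as soon as its sum of $-\log(1+D_t)$ reaches $z$.

By Kolmogorov's maximal inequality and Markov's inequality, an epoch that starts at a stopping time $\tau$ is completed with conditional probability at most
$$
\frac{4V_\tau}{z^2}+\frac{2G^2V_\tau}{z}\le\frac{V_\tau}{2K}\le\frac12 .
$$
So $k$ epochs are completed with probability at most $2^{-k}V_0$. A completed epoch contributes at most $z+2\log G\le2z$, and an incomplete one less than $z$. If fewer than $k$ are completed, the total is less than $2zk$. ∎

Write $\mathrm{Var}_i$ for the variance over $X_i$ with the coins and all other reports held fixed.

**Proposition 9 (Decoupling).** Consider a $G$-bounded system in which $r_j(x)=1+\langle\xi_j,b_x\rangle$ with $\|\xi_j\|\le G$ and $\|b_x\|\le1$. There is $C_1$, depending only on $G$, such that for all $\omega\ge0$, $\mathcal S\subseteq[n]$ and $0<\theta\le1/2$,
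$$
\mathbb E\big[\omega(Y)\mathbf 1\{U\in\mathcal S\}\big]\le\theta^{-C_1}q(\mathcal S)\,\mathbb E\,\omega(Y)+\theta\,\mathbb E\,\mathrm{Var}_i\sqrt{\omega(Y)} . \tag{5}
$$

*Proof.* By homogeneity assume $\mathbb E\,\omega(Y)=1$. The $\mathbb Q$-martingale $\mu_t=\mathbb E_{\mathbb Q}[b_{X_i}\mid\mathcal F_t]$ stays in the unit ball, and (3) gives $|D_t|\le G^2\|\mu_t-\mu_{t-1}\|$. Martingale increments are orthogonal, so Lemma 8 applies with $K=G^4$, and
$$
V_0\le G^4\,\mathbb E_{\mathbb Q}\|\mu_T-\mu_0\|^2\le G^4\,\mathbb E_{\mathbb Q}\|\mu_T-\mathbb E_\nu b\|^2 .
$$

Fix the coins and the other reports. View $\omega$ as a function of $X_i$, with mean $\bar\omega$ and an independent copy $\omega'$. The conditional $\mathbb Q$-mean of $b_{X_i}$ is within $\mathbb E_\nu|\omega-\bar\omega|/\bar\omega$ of $\mathbb E_\nu b$. By Cauchy–Schwarz,
$$
(\mathbb E_\nu|\omega-\bar\omega|)^2\le\mathbb E(\sqrt\omega-\sqrt{\omega'})^2\;\mathbb E(\sqrt\omega+\sqrt{\omega'})^2\le8\bar\omega\,\mathrm{Var}_i\sqrt\omega .
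$$
Under $\mathbb Q$ the fixed variables have density $\bar\omega$. Jensen's inequality thus gives $V_0\le8G^4\,\mathbb E\,\mathrm{Var}_i\sqrt{\omega(Y)}$.

Finally, (4) and Lemma 8 give
$$
\mathbb Q(U\in\mathcal S)\le e^{16G^6k}q(\mathcal S)+2^{-k}V_0 .
$$
Take $k=\lceil\log_2(8G^4/\theta)\rceil$. ∎

## V. From Decoupling to Privacy

Fix $\mathbf w,\mathbf w'$ that differ only in entry $i$, and put $\nu=R_{w_i}$ and $h=R_{w'_i}/\nu-1$.

### A. The Likelihood Ratio and the Posterior of $U$

Let $0<\zeta<1$ be such that each $\tilde R_j=\nu+(R_{w_j}-\nu)/(1-\zeta)$ is a probability distribution. Let $\tilde Y$ be the output of the network when the reports are drawn from the $\tilde R_j$. Independently, put each wire in a set $J$ with probability $\zeta$, and draw i.i.d. $N_1,\dots,N_n\sim\nu$. Set $Y_v=N_v$ for $v\in J$ and $Y_v=\tilde Y_v$ otherwise. Then the coins and $Y$ have the same joint law as in the original system with data $\mathbf w$.

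**Lemma 10.** Let $O$ be a function of $(\tilde Y,J)$ that determines $J$ and $(\tilde Y_v)_{v\notin J}$, and let $M_v=\mathbb P(U=v\mid O)$. Then
$$
\frac{P_{Y|\mathbf w'}(Y)}{P_{Y|\mathbf w}(Y)}=1+\mathbb E[S\mid Y],\qquad S=\frac1\zeta\sum_{v\in J}M_v\,h(N_v). \tag{6}
$$

*Proof.* The expectation of a function $g(Y)$ under $\mathbf w'$ is $\mathbb E[g(Y)(1+h(Y_U))]$. Since $\tilde R_i=\nu$, the event $U\in J$ is independent of the coins and $Y$. Hence
$$
\mathbb E[g(Y)h(Y_U)]=\frac1\zeta\,\mathbb E\Big[g(Y)\sum_{v\in J}\mathbf 1\{U=v\}h(N_v)\Big].
$$
Now $Y$ is a function of $(O,N)$, and $N$ is independent of $(O,U)$. We may therefore replace the indicator by $M_v$. ∎

It remains to show that the posterior $M$ is about as spread out as the prior $q$. We do this by varying the number of coordinates that the observer sees.

### B. Interpolation by Erasures

Let $\gamma\ge\gamma(R)$, and set
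$$
G=4\gamma,\qquad\zeta=2/G,\qquad s_0=1-2/G,\qquad s_1=1-1/G.
$$
The densities $\tilde R_j/\nu$ lie in $[1/(2\gamma),2\gamma]$. For $s\in[s_0,s_1]$, obtain $O$ from $\tilde Y$ by keeping each coordinate independently with probability $s$ and replacing it by $*$ otherwise. At $s=s_0$ this is an observation as in Lemma 10, with $J$ the erased set.

The erasures may equally be applied before the network. So $O$ is the output of a $G$-bounded system on $\mathcal X\cup\{*\}$. This system satisfies the hypothesis of Proposition 9: use Definition 1 with $w_0=w_i$, and take $\xi_j=(a_{w_j}-a_{w_i})/s_0$ and $b_*=0$.

The function $M_u(o)=\mathbb P(U=u\mid O=o)$ does not depend on $s$. For any function $g$ of $O$, let $g^{(v)}$ be its value after coordinate $v$ is replaced by $*$. Then
$$
M^{(v)}=\mathbb E[M\mid O_{-v}],\qquad M_v\le G\,M_v^{(v)}. \tag{7}
$$
The identity holds because erasures are independent of everything else. The inequality is Bayes' rule: given $O_{-v}$, the density of $O_v$ relative to the law of report $i$ equals $1$ if $U=v$, and is always at least $1/G$.

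For $x\ge0$, let $\Phi(x)=\int_0^x\min\{1,y\}\,dy$ and $\phi(x)=\min\{x,x^2\}$. We will use the elementary facts
$$
\log\cosh\le\Phi\le\phi,\qquad\phi(Ax)\le A^2\phi(x),\qquad xy\le\phi(x)+y^2, \tag{8}
$$
valid for $A\ge1$ and $0\le y\le1$. Fix $\lambda>0$ and define
$$
x_u=\lambda M_u,\qquad F_u=\min\{1,x_u\},\qquad f=\sum_u\Phi(x_u),\qquad\mathcal Z(s)=\mathbb E\,e^f .
$$
We measure the influence of coordinate $v$ by
$$
\Delta_v=\big(e^{f/2}-e^{f^{(v)}/2}\big)^2,\qquad d_v=\|F-F^{(v)}\| .
$$

**Lemma 11.** $\displaystyle\mathcal Z'(s)\ge\sum_v\mathbb E\big[\Delta_v+\tfrac12e^{f^{(v)}}d_v^2\big]$.

*Proof.* Differentiating the law of the erasure pattern gives $s\mathcal Z'(s)=\sum_v\mathbb E[e^f-e^{f^{(v)}}]$. By (7), the variable $e^{f^{(v)}}\langle F^{(v)},x-x^{(v)}\rangle$ has mean zero. With $z=f-f^{(v)}$, the $v$th term is therefore the mean of
$$
e^{f^{(v)}}(e^z-1-z)+e^{f^{(v)}}\big(f-f^{(v)}-\langle F^{(v)},x-x^{(v)}\rangle\big).
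$$
The first part is at least $\Delta_v$, because $e^z-1-z\ge(e^{z/2}-1)^2$. Since $\Phi'$ is nondecreasing and $1$-Lipschitz,
$$
\Phi(y)-\Phi(y')-\Phi'(y')(y-y')\ge\tfrac12\big(\Phi'(y)-\Phi'(y')\big)^2 .
$$
Summing over coordinates bounds the second part below by $\frac12e^{f^{(v)}}d_v^2$. Finally, $s\le1$. ∎

**Proposition 12.** There is $C_2$, depending only on $G$, such that for all $\lambda>0$,
$$
\log\mathcal Z(s_0)\le C_2\,\mathcal K,\qquad\mathcal K=\sum_u\phi(\lambda q_u).
$$

*Proof.* Fix $s\in[s_0,s_1]$, and let $\Sigma=\mathbb E[e^f\sum_u\phi(x_u)]$.

*Step 1: random target sets.* For $0<\eta<1$, let $\Pi(H\mid O)$ be the law of a vector $H$ of independent Poisson variables with means $F_u^2/\eta^2$. For each fixed $H$, apply (5) with
$$
\omega_H=e^f\,\Pi(H\mid O),\qquad\mathcal S=\{u:H_u\ge1\}.
$$
The value $\omega_H^{(U)}$ does not depend on report $i$, so
$$
\mathbb E\,\mathrm{Var}_i\sqrt{\omega_H}\le\mathbb E\Big(\sqrt{\omega_H}-\sqrt{\omega_H^{(U)}}\Big)^2.
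$$
Poisson laws with means $a^2$ and $b^2$ have Bhattacharyya coefficient $e^{-(a-b)^2/2}$. Hence
$$
\sum_H\Big(\sqrt{\omega_H}-\sqrt{\omega_H^{(v)}}\Big)^2=\Delta_v+2e^{(f+f^{(v)})/2}\big(1-e^{-d_v^2/(2\eta^2)}\big).
$$
Also $\Pi(H_u\ge1\mid O)=1-e^{-F_u^2/\eta^2}$. We sum the instances of (5) over $H$ and integrate over $\eta$, using
$$
\tfrac12\min\{1,y\}\le\int_0^1\big(1-e^{-y^2/\eta^2}\big)\,d\eta\le2\min\{1,y\}.
$$
We then multiply by $\lambda$ and replace $\mathbf 1\{U=v\}$ by its conditional mean $M_v$. Since $x_uF_u=\phi(x_u)$, the result is
$$
\frac\Sigma2\le2\theta^{-C_1}\,\mathbb E\Big[e^f\sum_u\lambda q_uF_u\Big]+\theta\sum_v\mathbb E\Big[x_v\Big(\Delta_v+4e^{(f+f^{(v)})/2}\min\{1,d_v\}\Big)\Big]. \tag{9}
$$

*Step 2: a differential inequality.* Apply the last inequality of (8) to the pair $16\theta^{-C_1}\lambda q_u$ and $F_u$, and use $F_u^2\le\phi(x_u)$. This bounds the first term on the right of (9) by
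$$
32\,\theta^{-2C_1}\mathcal K\mathcal Z+\Sigma/8 .
$$

For the second term, put $B_v=e^f+e^{f^{(v)}}$. Apply the same inequality with $x=x_v$, first for $y=\Delta_v/B_v$ and then for $y=e^{(f+f^{(v)})/2}\min\{1,d_v\}/B_v$. The expression inside the $v$th expectation is then at most
$$
5B_v\phi(x_v)+\Delta_v+4e^{f^{(v)}}d_v^2 .
$$
By (7), (8) and $1-s\ge1/G$,
$$
\begin{aligned}
\mathbb E\big[e^{f^{(v)}}\phi(x_v)\big]&\le G^2\,\mathbb E\big[e^{f^{(v)}}\phi(x_v^{(v)})\big]\\
&=\frac{G^2}{1-s}\,\mathbb E\big[\mathbf 1\{O_v=*\}e^f\phi(x_v)\big]\le G^3\,\mathbb E\big[e^f\phi(x_v)\big].
\end{aligned}
$$
Together with Lemma 11, this bounds the second term of (9) by $5\theta(1+G^3)\Sigma+8\theta\mathcal Z'$. For $\theta\le\theta_0:=1/(40(1+G^3))$ we obtain
$$
\Sigma\le128\,\theta^{-2C_1}\mathcal K\mathcal Z+32\,\theta\mathcal Z' .
$$

Let $Z=\log\mathcal Z$. Jensen's inequality gives $\Sigma\ge\mathbb E[fe^f]\ge\mathcal ZZ$. Substituting $\theta=\theta_0\vartheta$, we find $C_3\ge1$, depending only on $G$, such that
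$$
Z(s)\le\vartheta^{-C_3}\mathcal K+\vartheta Z'(s)\qquad\text{for all }s\in[s_0,s_1],\ 0<\vartheta\le\tfrac12 . \tag{10}
$$

*Step 3: integration.* The function $y=Z/(2\mathcal K)$ is finite and nondecreasing. If $y(s_0)<2^{C_3}$ there is nothing to prove. Otherwise we take $\vartheta=y(s)^{-1/C_3}$ in (10) and get $y'\ge y^{1+1/C_3}$, that is, $(y^{-1/C_3})'\le-1/C_3$. The interval has length $1/G$ and $y(s_1)^{-1/C_3}>0$, so $y(s_0)\le(C_3G)^{C_3}$. ∎

### C. Proof of the Upper Bound in Theorem 3

The bound increases with $\varepsilon$, so we take the least valid $\varepsilon$. Then $e^\varepsilon\le\gamma$ and $|h|\le e^\varepsilon-1\le\varepsilon\gamma$. A centered variable bounded by $a$ in absolute value has moment generating function at most $t\mapsto\cosh(at)$.

Put $\lambda=\alpha\varepsilon\gamma/\zeta=2\gamma^2\varepsilon\alpha$. By Lemma 10, Jensen's inequality and (8),
$$
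\exp\big((\alpha-1)D_\alpha(P_{Y|\mathbf w'}\|P_{Y|\mathbf w})\big)\le\mathbb E\,e^{\alpha S}\le\mathbb E\prod_v\cosh(\lambda M_v)\le\mathcal Z(s_0).
$$
Proposition 12 now gives
$$
(\alpha-1)D_\alpha\le4\gamma^4C_2\sum_u\phi(\varepsilon\alpha q_u)=4\gamma^4C_2\,\alpha\varepsilon\,\mathsf A_{\varepsilon\alpha}.
$$
This proves the claim for $2\le\alpha<\infty$, and for $\alpha=\infty$ by taking a limit. For $1\le\alpha\le2$, use $D_\alpha\le D_2$ and $\mathsf A_{2\varepsilon}\le2\mathsf A_{\varepsilon\alpha}$. ∎

## VI. Privacy Amplification of Specific Networks

Throughout this section the mechanism is fixed and non-constant.

**Example 13 (Butterfly).** Label $n=2^d$ wires by $\{0,1\}^d$. Layer $k=1,\dots,d$ applies independent fair swaps to all pairs that differ only in bit $k$. Then $q$ is uniform, and
$$
\mathrm{RDP}_i^{(\alpha)}\asymp\min\{1,\alpha/n\}.
$$
The uniform shuffle has the same $q$, and hence the same curve up to constants. Any network with $d'$ layers of disjoint swaps has $\kappa\ge2^{-d'}$, so the depth is optimal for this rate up to an additive constant.

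The butterfly is not differentially oblivious with any useful parameters. Each input and output are joined by a unique route. Hence exchanging the destinations of two users can give a realizable permutation only if their reports meet at a swap. For users whose labels differ in bit $d$, this happens with probability $2/n$.

The row-and-column shuffler of [10] also has uniform $q$. For a fixed mechanism, Corollary 4 improves the factor $\log(1/\delta)$ in their bound to $\sqrt{\log(1/\delta)}$. Their dependence on the mechanism is much better than ours.

**Example 14 (Gossip).** Suppose that each edge of a graph with Laplacian $\mathsf L$ swaps the reports at its endpoints at the times of a hidden unit-rate Poisson process. By the Lie product formula, the channel at time $t$ is a limit of switching networks. Hence (2) holds with $q=e^{-t\mathsf L}\mathbf e_i$, and at every fixed finite order,
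$$
\mathrm{RDP}_i^{(\alpha)}\asymp(e^{-2t\mathsf L})_{ii}.
$$
The privacy loss thus has the order of the return probability of one random walk, on every graph and at every time. On a discrete torus of fixed dimension $d$, it is of order $(1+t)^{-d/2}+1/n$.

**Remark 15 (Compromised parties).** Suppose that the observer learns the coins of a fixed set of steps, or the full routes of a fixed set of other users. Conditioning on this information fixes some coins and leaves the others independent. Theorems 3 and 5 therefore hold conditionally, with $q$ replaced by the conditional law of $U$.

**Example 16 (Dependent coins).** Use one common coin for each layer of the butterfly. The permutation is then a uniformly random translation of $\{0,1\}^d$, so $q$ is still uniform. For large $n$, Hoeffding's inequality and a union bound give a binary data set at distance at least $n/4$ from each of its nontrivial translates. Under binary randomized response, minimum-distance decoding recovers the translation with probability $1-o(1)$, for either value of $w_i$. The observer then reads $X_i$. The privacy loss stays bounded away from zero although $\kappa=1/n$.

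These results reduce the design of a network of independent swaps, up to constants, to the task of spreading out one report. Two questions remain. First, the proof gives $C=\exp(O(\gamma^7))$, which settles the dependence on the network and the order but is too large for numerical privacy accounting. Second, we do not know whether the upper bound in (2) holds with a constant that depends on $\varepsilon$ alone.

## Appendix A: Proof of the Lower Bound in Theorem 3

Choose rows $\nu=R_w\ne R_{w'}$, and let $h=R_{w'}/\nu-1$ and $\chi=\mathbb E_\nu h^2>0$. Let all users hold $w$, and then change user $i$ to $w'$. The first output law is $\nu^{\otimes n}$. The second has density
$$
1+S\in[e^{-\varepsilon},e^\varepsilon],\qquad S=\sum_uq_uh(Y_u).
$$
Since $y\log y-y+1\ge(y-1)^2/(2e^\varepsilon)$ on $(0,e^\varepsilon]$, the divergence of the second law from the first satisfies
$$
D_\alpha\ge D_1\ge\frac{\chi\kappa}{2e^\varepsilon}. \tag{11}
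$$

For finite $\alpha$, put $\tau=1/(2+2e^\varepsilon\chi)$ and $t_u=\tau\min\{1,\alpha q_u\}$. Let $Q$ be the product measure with marginals $(1+t_uh)\nu$. Then
$$
\mathbb E_QS=\tau\chi\mathsf A_\alpha,\qquad\mathrm{Var}_QS\le e^\varepsilon\chi\kappa,\qquad D_1(Q\|\nu^{\otimes n})\le\chi\sum_ut_u^2\le\alpha\tau^2\chi\mathsf A_\alpha .
$$
We use the Donsker–Varadhan inequality, the bound $\log(1+S)\ge S-e^\varepsilon S^2$, and $\mathsf A_\alpha\le1$. They give
$$
\frac{\alpha-1}{\alpha}D_\alpha\ge\mathbb E_Q\log(1+S)-\frac1\alpha D_1(Q\|\nu^{\otimes n})\ge\frac{\tau\chi}2\mathsf A_\alpha-e^{2\varepsilon}\chi\kappa .
$$
Together with (11), this yields $(1+2e^{3\varepsilon})D_\alpha\ge\tau\chi\mathsf A_\alpha/2$. The case $\alpha=\infty$ follows by a limit. ∎

## Appendix B: Proof of Theorem 5

Constants in this appendix depend only on $\varepsilon$. Fix $\mathbf w,\mathbf w',\nu,h$ as in Section V, and put
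$$
G=2e^\varepsilon,\qquad k_*=\lceil\log_2m\rceil+1,\qquad\zeta=e^{-\varepsilon}/(4k_*).
$$
For $0\le k\le k_*$, let *system $k$* have report laws $\nu+(1-\zeta)^{-k}(R_{w_j}-\nu)$. Since $(1-\zeta)^{-k_*}\le1+e^{-\varepsilon}/2$, all these systems are $G$-bounded. As in Section V-A, the output $Y$ of system $k$ is obtained from the output $\tilde Y$ of system $k+1$ by writing fresh samples $N_v\sim\nu$ on a random set $J$ of density $\zeta$.

**Lemma 17.** Let $M$ and $\tilde M$ be the posteriors of $U$ given the outputs of systems $k$ and $k+1$. Let $0<\delta'\le1/2$ and $\ell'=(3+\log(m/\delta'))/\zeta$. There is a constant $C_4>0$ such that, whenever $\eta\ge m^{-1}\exp(C_4\log^2\ell')$,
$$
\mathbb P(\|\tilde M\|_\infty>2\eta)\le\frac{\delta'}{2m^3}\quad\Longrightarrow\quad\mathbb P(\|M\|_\infty>\eta)\le\delta' .
$$

*Proof.* Let $B_u=\{M_u>\eta\}$ and $\mathcal N=\{\|\tilde M\|_\infty>2\eta\}$. At most $m$ of the events $B_u$ occur at once. So the events with $\mathbb P(\mathcal N\mid B_u)>m^{-2}$ have total probability at most $m^3\mathbb P(\mathcal N)\le\delta'/2$. Those with $\mathbb P(B_u)\le\delta'q_u/2$ also have total probability at most $\delta'/2$.

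It suffices to derive a contradiction from an event $B=B_u$ of neither kind. Use the notation of Section IV for system $k$ with $\omega=\mathbf 1_B$. Then $\mathbb Q=\mathbb P(\cdot\mid B)$, $\psi_t=\mathbb P(B\mid\mathcal F_t)$, and
$$
\mathbb Q(U=u)>\eta,\qquad\mathbb Q(\mathcal N)\le m^{-2},\qquad\frac{\psi_0}{4m}\ge e^{-\ell_u}, \tag{12}
$$
where $\ell_u=\log(8m/(\delta'q_u))$.

*Step 1: few fresh samples are biased.* Let $O=(\tilde Y,J)$ and $\beta=\mathbb P(B\mid O)$. Let $d_v$ be the total variation distance between $\nu$ and the $\mathbb Q$-law of $N_v$ given $O$. It vanishes for $v\notin J$.

Pinsker's inequality and superadditivity of divergence from a product measure give $\mathcal E:=\sum_vd_v^2\le\log(1/\beta)$. Since $\psi_t=\mathbb E[\beta\mid\mathcal F_t]$, concavity of $y\log(1/y)$ gives
$$
\mathbb E_{\mathbb Q}[\mathcal E\mid\mathcal F_t]\le\log(1/\psi_t). \tag{13}
$$

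*Step 2: a potential.* For $j\ne i$, generate the report of system $k+1$ as a mixture with an independent flag $A_j$. With probability $1/G$ we have $A_j=0$ and the report is drawn from $\nu$. Let $\mathcal H_t$ be generated by $O$, all flags and $\mathcal F_t$, and put $M_{t,v}=\mathbb P(U=v\mid\mathcal H_t)$. Given $O$, the event $B$ is independent of the coins and flags, so their conditional laws are the same under $\mathbb P$ and $\mathbb Q$.

For $c>0$, define $\varphi_c$ on $[0,1]$ by $\varphi_c''(y)=-1/(y+c)$ and $\varphi_c(0)=\varphi_c(1)=0$. Then
$$
0\le\varphi_c(y)\le\min\{y\log(1/y),\;y\log(1+1/c)\}. \tag{14}
$$
The first upper bound follows by comparing second derivatives. The second follows from concavity and $\varphi_c'(0)=\int_0^1\frac{1-y}{y+c}\,dy$.

Omitting coordinates with $d_v=0$, set
$$
c_v=\zeta d_v^2/\mathcal E,\qquad\Xi_t=\sum_vd_v^2\,\varphi_{c_v}(M_{t,v}).
$$
This is a nonnegative $\mathbb Q$-supermartingale for $(\mathcal H_t)$. By (14) and $d_v\le1$,
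$$
\Xi_t\le\log(1+\mathcal E/\zeta)\sum_{v\in J}M_{t,v}. \tag{15}
$$
The event $U\in J$ is independent of the coins and $Y$, so $\mathbb Q(U\in J\mid\mathcal F_t)=\zeta$. Jensen's inequality, (13) and (15) now give
$$
\mathbb E_{\mathbb Q}[\Xi_t\mid\mathcal F_t]\le\zeta\log\big(1+\zeta^{-2}\log(1/\psi_t)\big). \tag{16}
$$

*Step 3: the potential pays for biased coins.* Condition on $\mathcal F_{t-1}$ throughout this step. Suppose that step $t$ is active with partner $j$ and $0<p_t<1$. For $a\in\{0,1\}$, let $\psi^a$ be the value of $\psi_t$ when $\sigma_t=a$. Let $U_a$ be the final position of report $i$ when $\sigma_t$ is set to $a$. The partner then ends at $U_{1-a}$.

Write $\mathbb E^0$ for expectation under $\mathbb P$ given also $A_j=0$. Both reports now have law $\nu$, which has two consequences:

1. The coin $\sigma_t$ is independent of $O$, $N$, the flags and the later coins. Thus $M_{t,v}=M_v^{\sigma_t}$, where $M_v^a=\mathbb P(U_a=v\mid\mathcal H_{t-1})$.
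2. Each event $U_a\in J$ has probability $\zeta$ and is independent of the coins and $Y$.

With $g=r_j-1$, we have $\psi^a=\mathbb E^0[\mathbf 1_B(1+g(Y_{U_{1-a}}))]$. Arguing as in Lemma 10,
$$
\psi^1-\psi^0=\frac1\zeta\,\mathbb E^0\Big[\mathbf 1_B\sum_{v\in J}g(N_v)(M_v^0-M_v^1)\Big].
$$
The function $g$ has $\nu$-mean zero and oscillation at most $G$, so $|\mathbb E[\mathbf 1_Bg(N_v)\mid O]|\le G\beta d_v$. Therefore
$$
\frac{|\psi^1-\psi^0|}{\psi_{t-1}}\le\frac{G^2}\zeta\,\mathbb E_{\mathbb Q}\Big[\mathbf 1\{A_j=0\}\sum_vd_v|M_v^1-M_v^0|\Big].
$$
We apply Cauchy–Schwarz with weights $M_v^0+M_v^1+c_v$, over the coordinates with $d_v>0$. These coordinates lie in $J$. By the second consequence and $\sum_vc_v\le\zeta$, the expected total weight on $\{A_j=0\}$ is at most $3\zeta$. Hence
$$
\frac{(\psi^1-\psi^0)^2}{\psi_{t-1}^2}\le\frac{3G^4}\zeta\,\mathbb E_{\mathbb Q}\Big[\mathbf 1\{A_j=0\}\sum_v\frac{d_v^2(M_v^1-M_v^0)^2}{M_v^0+M_v^1+c_v}\Big].
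$$
On $\{A_j=0\}$, the first consequence and the formula for $\varphi_c''$ show that the expected decrease of $\Xi$ given $\mathcal H_{t-1}$ is at least $p_t(1-p_t)/2$ times the last sum. Elsewhere this decrease is nonnegative. Also, $\psi_{t-1}/\psi^a\le G^2$ by Lemma 7, so
$$
\mathbb E_{\mathbb Q}D_t^2\le G^2p_t(1-p_t)\frac{(\psi^1-\psi^0)^2}{\psi_{t-1}^2}.
$$
Combining these bounds gives
$$
\mathbb E_{\mathbb Q}[D_t^2\mid\mathcal F_{t-1}]\le\frac{6G^6}\zeta\,\mathbb E_{\mathbb Q}[\Xi_{t-1}-\Xi_t\mid\mathcal F_{t-1}]. \tag{17}
$$
At all other steps $D_t=0$, and (17) holds as well.

*Step 4: the contradiction.* Let $\tau$ be the first time at which $\psi_t<\psi_0/(4m)$, with $\tau=\infty$ if there is none. Then
$$
\mathbb Q(\tau\le T)=\frac{\mathbb E[\psi_\tau\mathbf 1\{\tau\le T\}]}{\psi_0}\le\frac1{4m}\le\frac\eta4.
$$
By (12), (16) and (17), Lemma 8 applies to the differences $D_t\mathbf 1\{t\le\tau\}$, with
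$$
K=6G^6\log(1+\ell_u/\zeta^2),\qquad V_0\le6G^6\,\mathbb E_{\mathbb Q}\Xi_0/\zeta .
$$

By concavity, $\mathbb E_{\mathbb Q}[\Xi_0\mid O]\le\sum_vd_v^2\varphi_{c_v}(\tilde M_v)$. Outside $\mathcal N$, (14) bounds this by $2\eta\,\mathcal E\log(em)$. On $\mathcal N$, (15) gives $\Xi_0\le\sqrt{\mathcal E/\zeta}$. Using (12), (13) and Cauchy–Schwarz,
$$
\mathbb E_{\mathbb Q}\Xi_0\le2\eta\ell_u\log(em)+m^{-1}\sqrt{\ell_u/\zeta}\le3\eta\ell_u^2/\zeta .
$$
So $V_0\le18G^6\eta(\ell_u/\zeta)^2$. In Lemma 8 choose the integer $\lceil\log_2(72G^6(\ell_u/\zeta)^2)\rceil$, which makes the exceptional probability at most $\eta/4$.

It follows that, with $\mathbb Q$-probability at least $\eta/2$, we have $U=u$, $\tau=\infty$ and $L\ge\exp(-C_5\log^2(\ell_u/\zeta))$. By (4),
$$
\eta\le2q_u\exp\big(C_5\log^2(\ell_u/\zeta)\big).
$$
Write $q_u=e^{-z}/m$ with $z\ge0$. Then $\ell_u/\zeta\le2\ell'(1+z)$, and so
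$$
\eta\le\frac2m\exp\big(2C_5\log^2(2\ell')\big)\,\sup_{z\ge0}\exp\big(2C_5\log^2(1+z)-z\big).
$$
The supremum is finite. This contradicts the lower bound on $\eta$ when $C_4$ is large enough. ∎

To finish the proof of Theorem 5, set
$$
\delta_k=\frac{\delta\zeta e^{-\varepsilon}}{2(2m^3)^{k-1}},\qquad\eta_k=\frac{2^{k-1}}m\exp(C_6\log^2\ell),\qquad1\le k\le k_* .
$$
For each choice $\delta'=\delta_k$ we have $\ell'=O(\ell^3)$, so Lemma 17 applies with $\eta=\eta_k$ if $C_6$ is large enough. Since $\eta_{k_*}\ge1$, the posterior in system $k_*$ never has an entry above $\eta_{k_*}$. Downward induction shows that the posterior $M$ in system $1$ satisfies $\mathbb P(\|M\|_\infty>\eta_1)\le\delta_1$.

Apply Lemma 10 to systems $0$ and $1$, with $O=(\tilde Y,J)$. We have $|S|\le e^\varepsilon/\zeta$. Since $\|M\|^2\le\|M\|_\infty$, Hoeffding's inequality gives $\mathbb P(S>y)\le2\delta_1$ for
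$$
y=\zeta^{-1}e^\varepsilon\sqrt{2\eta_1\log(1/\delta_1)}\le m^{-1/2}\exp(C_\varepsilon\log^2\ell).
$$
Hence, for every event $E$,
$$
P_{Y|\mathbf w'}(E)-e^yP_{Y|\mathbf w}(E)\le\mathbb E(S-y)_+\le2\delta_1e^\varepsilon/\zeta=\delta .
$$
∎
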